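# Law invariance and symmetry groups of multistage risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a standard nonatomic probability space, a coherent risk measure on $L_p$, $p<\infty$, is law invariant iff its dual set is invariant under all measure-preserving transformations. We consider finitely many independent stages with nonatomic distributions, and dual sets that are invariant under rearrangements of each stage separately. We determine exactly which additional transformations force law invariance. A family of transformations does so iff there is no nontrivial system of disjoint blocks of stages whose sigma algebras it permutes. In particular, one additional transformation, moving a set of arbitrarily small probability, is enough. The proof rests on a structure theorem for the closed groups that contain the stagewise rearrangements. We also list all possible symmetry groups of such risk measures when there are two stages, and when the risk measure is invariant under all filtration preserving transformations.

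**Key Words:** coherent risk measures, law invariance, measure-preserving transformations, multistage stochastic programming, nested risk measures, stagewise independence.

## 1 Introduction

A coherent risk measure, in the sense of Artzner et al [1], is a worst case expectation over a set of densities, called its dual set. Shapiro [14, Theorem 3.2] characterized law invariance of such a risk measure by invariance of the dual set under *all* measure-preserving transformations. For the corresponding result on $L_\infty$ see Jouini, Schachermayer and Touzi [8].

Multistage models usually come with much less symmetry. Suppose that the stages are independent and that the ambiguity set consists of products of measures taken from law invariant sets. Then the minimax objective is unchanged by rearranging each stage separately. A nested composition of law invariant risk measures has more symmetry, since the rearrangement of a stage may depend on the past. Such compositions were characterized through adapted law invariance by Beiglböck, Pesenti and Sylvestre [3]. Schachermayer and Sylvestre [13] used filtration preserving transformations to prove that adapted law invariant convex risk measures have the Fatou property. This raises the question of how much must be added to these symmetries in order to obtain law invariance, and what can occur in between.

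We answer the first question for finitely many independent nonatomic stages by a necessary and sufficient condition (Theorem 3.1). For one stage this is the theorem of [14] on a standard space. For two or more stages the invariance hypothesis is much weaker, and the only obstructions are finitely many block structures. We answer the second question for two stages, and for any finite number of stages in the filtration preserving case.

It has long been known that small families of transformations can generate a dense subgroup. Grząślewicz [5] found such pairs, and Prasad [11] showed that a generic pair has this property. Kittrell and Tsankov [10] proved generation theorems for full groups, which, unlike the stagewise group, are closed under cutting and pasting. These results do not provide a criterion for a given transformation added to the stagewise group. To our knowledge that criterion and the underlying structure theorem (Theorem 4.1) are new. Two ideas are borrowed from finite permutation groups. One is the device of Jordan and Bochert of producing 3-cycles as commutators (see [4]). The other is the description of a group by a partially ordered set of coordinates, as in the generalized wreath products of [2].

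Section 2 collects the facts about transformations that we need. Section 3 states the main result and reduces it to the structure theorem, which is proved in section 4. Section 5 contains the lists of symmetry groups, together with examples.

Sets, functions and transformations are identified if they agree almost everywhere. We write $N:=\{1,\dots,n\}$ and $[t]:=\{1,\dots,t\}$, and $A\triangle B$ denotes the symmetric difference. Transformations are composed from right to left. The support of a transformation is the set of points that it moves.

## 2 Measure-Preserving Transformations

Let $\xi_1,\dots,\xi_n$ be independent random vectors with nonatomic distributions. By the isomorphism theorem, applied to each stage, we may assume that they are the coordinates of $\Omega:=\mathbb{T}^n$. Here $\mathbb{T}:=[0,1)$ with addition modulo one, and $\Omega$ carries the Lebesgue measure $P$. For $I\subset N$ let $\xi_I:=(\xi_i)_{i\in I}$, and let $\mathcal{F}_I$ be the sigma algebra generated by $\xi_I$.

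Denote by $\mathfrak{G}$ the group of invertible measure-preserving transformations of $\Omega$. Denote by $\mathfrak{G}_I$ the corresponding group of $\mathbb{T}^I$, acting on $\Omega$ without changing the other coordinates. The *stagewise group* is

$$\mathfrak{H}:=\mathfrak{G}_1\times\cdots\times\mathfrak{G}_n .$$

We say that $T$ *preserves* $\mathcal{F}_I$ if $T^{-1}\mathcal{F}_I=\mathcal{F}_I$.

We equip $\mathfrak{G}$ with the weak topology, in which $T_k\to T$ iff $P(T_k^{-1}A\triangle T^{-1}A)\to0$ for all measurable $A$. The following facts are classical (see [6],[9]; (F3) is Theorem 1 of Harada [7]).

**(F1)** $\mathfrak{G}$ is a Polish group, and $T_k\to T$ implies $Z\circ T_k\to Z\circ T$ in $L_p$ for every $Z\in L_p$, $p<\infty$. The metric $d(S,T):=P(S\ne T)$ is invariant under left and right multiplication, and convergence in $d$ implies weak convergence.

**(F2)** The transformations that permute, by translations, the dyadic cubes of some fixed size are dense in $\mathfrak{G}_I$.

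**(F3)** The only closed normal subgroups of $\mathfrak{G}_j$ are $\{\mathrm{id}\}$ and $\mathfrak{G}_j$.

**(F4)** Two countable measurable partitions of $\mathbb{T}^I$ whose corresponding cells have equal measures are mapped onto each other by an element of $\mathfrak{G}_I$. Every measurable subset of $\mathbb{T}^I$ is the support of an element of $\mathfrak{G}_I$.

A *swap* of coordinate $j$ is an element of $\mathfrak{G}_j$ that interchanges, by translation, two dyadic intervals of the same length, at most $1/4$. Its support has the form $\{\xi_j\in B\}$ and has probability at most $1/2$. By (F2), a bounded function unchanged by all swaps of coordinate $j$ is unchanged by all translations of that coordinate. Averaging over these translations gives:

**(F5)** A bounded function unchanged by all swaps of coordinate $j$ is $\mathcal{F}_{N\setminus\{j\}}$-measurable.

## 3 Risk Measures

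Let $\mathcal{Z}:=L_p(\Omega,\mathcal{F}_N,P)$ with $p\in[1,\infty)$, and let $\rho:\mathcal{Z}\to\mathbb{R}$ be a coherent risk measure. Then $\rho$ is continuous and

$$\rho(Z)=\sup_{\zeta\in\mathfrak{A}}\mathbb{E}[Z\zeta],\qquad \mathfrak{A}:=\big\{\zeta\in\mathcal{Z}^*:\ \mathbb{E}[Z\zeta]\le\rho(Z)\ \ \forall Z\in\mathcal{Z}\big\}\tag{3.1}$$

(see [12] and [14, Theorem 3.1]). The dual set $\mathfrak{A}$ is *invariant* under $T$ if $\{\zeta\circ T:\zeta\in\mathfrak{A}\}=\mathfrak{A}$.

Most of our results do not need coherence. Call a functional *regular* in either of the following two cases:

- it is a lower semicontinuous function $L_p\to\mathbb{R}\cup\{+\infty\}$, $p\in[1,\infty)$;
- it is a function $L_\infty\to\mathbb{R}$ with the Fatou property, i.e., lower semicontinuous along uniformly bounded, almost surely convergent sequences.

The *symmetry group* of $\rho$ is

$$\mathfrak{G}(\rho):=\{T\in\mathfrak{G}:\ \rho(Z\circ T)=\rho(Z)\ \text{ for all } Z\}.$$

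The next proposition is essentially known (cf. [8],[14]).

**Proposition 3.1** *If $\rho$ is regular, then $\mathfrak{G}(\rho)$ is a closed subgroup of $\mathfrak{G}$, and $\rho$ is law invariant iff $\mathfrak{G}(\rho)=\mathfrak{G}$. If $\rho:\mathcal{Z}\to\mathbb{R}$ is coherent, then $T\in\mathfrak{G}(\rho)$ iff $\mathfrak{A}$ is invariant under $T$.*

**Proof.** Let $T_k\in\mathfrak{G}(\rho)$ and $T_k\to T$. By (F1) and regularity, passing to a subsequence if $p=\infty$, we have $\rho(Z\circ T)\le\rho(Z)$ for all $Z$. The same holds for $T^{-1}$, and hence $T\in\mathfrak{G}(\rho)$.

Suppose that $\mathfrak{G}(\rho)=\mathfrak{G}$ and that $Z,Z'$ have the same distribution. Apply (F4) to the partitions of $\Omega$ determined by $\lfloor kZ\rfloor$ and $\lfloor kZ'\rfloor$. This gives $T_k\in\mathfrak{G}$ with $|Z\circ T_k-Z'|\le1/k$. Hence $\rho(Z')\le\rho(Z)$, and equality follows by symmetry. The converse is clear.

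The last assertion follows from (3.1) and the identity $\mathbb{E}[(Z\circ T)(\zeta\circ T)]=\mathbb{E}[Z\zeta]$. ∎

**Remark 3.1** The theorem in [14] is stated for arbitrary nonatomic spaces, but some restriction, such as standardness, is needed. Let $\Omega$ be the disjoint union of $\Omega_1:=[0,1]$ and $\Omega_2:=\{0,1\}^{\mathbb{R}}$, with the Lebesgue and the fair product measures, each scaled to mass $1/2$. The measure algebra of $\Omega_1$ is separable, while that of every nonnull subset of $\Omega_2$ is not. Thus every invertible measure-preserving transformation maps $\Omega_1$ onto itself. The coherent risk measure $\rho(Z):=2\,\mathbb{E}[Z\mathbf{1}_{\Omega_1}]$ is therefore invariant under all of them, although $\rho(\mathbf{1}_{\Omega_1})\ne\rho(\mathbf{1}_{\Omega_2})$.

We return to $\Omega=\mathbb{T}^n$ and describe the obstructions to law invariance.

**Definition 3.1** A *block system* is a nonempty collection $\{I_1,\dots,I_m\}$ of pairwise disjoint nonempty subsets of $N$, other than the collection $\{N\}$. The blocks need not cover $N$. A transformation $T$ *respects* the system if $T^{-1}\mathcal{F}_{I_1},\dots,T^{-1}\mathcal{F}_{I_m}$ is a permutation of $\mathcal{F}_{I_1},\dots,\mathcal{F}_{I_m}$.

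**Theorem 3.1** *Let $\Omega=\mathbb{T}^n$ and $p\in[1,\infty)$, and let $\mathfrak{T}$ be any subset of $\mathfrak{G}$. The following are equivalent.*

*(i) A coherent risk measure $\rho:\mathcal{Z}\to\mathbb{R}$ is law invariant iff its dual set is invariant under every transformation in $\mathfrak{H}\cup\mathfrak{T}$.*

*(ii) No block system is respected by all $T\in\mathfrak{T}$.*

*(iii) The set $\mathfrak{H}\cup\mathfrak{T}$ generates a dense subgroup of $\mathfrak{G}$.*

*Under these conditions every regular functional $\rho$ with $\mathfrak{H}\cup\mathfrak{T}\subset\mathfrak{G}(\rho)$ is law invariant.*

**Proof.** By Proposition 3.1, (iii) implies (i) and the last assertion.

Suppose that (ii) fails, and let $\{I_1,\dots,I_m\}$ be respected by all $T\in\mathfrak{T}$. It is also respected by all elements of $\mathfrak{H}$. Consider the coherent risk measure

$$\rho(Z):=\max_{1\le r\le m}\mathsf{AV@R}_{1/2}\big(\mathbb{E}[Z\,|\,\mathcal{F}_{I_r}]\big),$$

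where $\mathsf{AV@R}_{1/2}$ is the average of the upper half of the distribution. Since $\mathbb{E}[Z\circ T\,|\,T^{-1}\mathcal{F}_I]=\mathbb{E}[Z\,|\,\mathcal{F}_I]\circ T$, we have $\mathfrak{H}\cup\mathfrak{T}\subset\mathfrak{G}(\rho)$. Take $i\in I_1$ and $j\notin I_1$. The variables $Z:=\xi_i$ and $Z':=\xi_i+\xi_j \pmod 1$ are both uniform. No block contains both $i$ and $j$, so $Z'$ is independent of each $\mathcal{F}_{I_r}$. Thus $\rho(Z')=1/2$ while $\rho(Z)=3/4$, and (i) fails.

Finally assume (ii), and let $G$ be the closed group generated by $\mathfrak{H}\cup\mathfrak{T}$. Theorem 4.1 below associates with $G$ a preorder on $N$ such that every element of $G$ permutes the sigma algebras of the minimal classes. By (ii) these classes do not form a block system, so $N$ is a single class. Part (b) of that theorem then gives $G=\mathfrak{G}$. ∎

For $n=1$ there are no block systems, and with $\mathfrak{T}=\emptyset$ we recover [14, Theorem 3.2] for standard spaces.

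## 4 Groups Containing the Stagewise Transformations

Throughout this section $G$ is a closed subgroup of $\mathfrak{G}$ containing $\mathfrak{H}$. We first ask which coordinates can control a rearrangement of a given coordinate within $G$.

For $S\in\mathfrak{G}_L$ and $C\in\mathcal{F}_{N\setminus L}$, let $S^C$ be the transformation equal to $S$ on $C$ and to the identity elsewhere. The map $S\mapsto S^C$ is a continuous homomorphism, and $d(S^C,S^D)\le P(C\triangle D)$. Define

$$\mathcal{C}_j:=\big\{C\in\mathcal{F}_{N\setminus\{j\}}:\ S^C\in G\ \text{ for all } S\in\mathfrak{G}_j\big\}.$$

For fixed $C$, the set $\{S\in\mathfrak{G}_j:S^C\in G\}$ is a closed subgroup of $\mathfrak{G}_j$. It is normal, because $RS^CR^{-1}=(RSR^{-1})^C$ for $R\in\mathfrak{G}_j\subset G$. Hence, by (F3),

$$S^C\in G\ \text{ for one } S\in\mathfrak{G}_j\setminus\{\mathrm{id}\}\quad\Longrightarrow\quad C\in\mathcal{C}_j.\tag{4.1}$$

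**Lemma 4.1** *There is a set $J_j\subset N$, containing $j$, such that $\mathcal{C}_j=\mathcal{F}_{J_j\setminus\{j\}}$.*

**Proof.** The family $\mathcal{C}_j$ contains $\Omega$ and is closed under limits in measure. It is closed under complements, since $S^{\Omega\setminus C}=S(S^C)^{-1}$. It is closed under intersections by (4.1) and the commutator identity $[R^C,S^D]=[R,S]^{C\cap D}$, applied to noncommuting $R,S\in\mathfrak{G}_j$. So $\mathcal{C}_j$ is a sigma algebra. It is invariant under $\mathfrak{H}$, because $R^{-1}S^CR=S^{R^{-1}C}$ for $R\in\mathfrak{G}_i$, $i\neq j$.

Let $I$ be the set of $i$ with $\mathcal{C}_j\not\subset\mathcal{F}_{N\setminus\{i\}}$. Then $j\notin I$ and $\mathcal{C}_j\subset\mathcal{F}_I$. It remains to show that $\mathcal{F}_i\subset\mathcal{C}_j$ for $i\in I$.

By (F5) there are $C\in\mathcal{C}_j$ and a swap $R$ of coordinate $i$ such that $D:=C\triangle R^{-1}C\in\mathcal{C}_j$ is nonnull. The function $P(D\,|\,\mathcal{F}_i)$ is the average of $\mathbf{1}_D$ over translations of the other coordinates, and therefore belongs to the closed invariant subspace $L_2(\mathcal{C}_j)$. It is nonconstant, since it has positive mean and vanishes outside the support of $R$. So $\mathcal{C}_j$ contains a set of $\mathcal{F}_i$ with probability in $(0,1)$. By (F4) it contains all sets of $\mathcal{F}_i$ with that probability, and these generate $\mathcal{F}_i$. ∎

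We write $i\preceq j$ if $i\in J_j$. For $T\in\mathfrak{G}$ and $I\subset N$ put

$$M_I(T):=\{\xi_I\circ T\ne\xi_I\}.$$

The next lemma is the central step. It shows that the sets $J_j$, although defined through very special elements of $G$, constrain every element of $G$.

**Lemma 4.2** *For every $T\in G$ and $j\in N$ we have $M_j(T)\in\mathcal{F}_{J_j}$.*

**Proof.** Write $\omega=(x,y)$, where $x=\xi_j$ and $y\in Y:=\mathbb{T}^{N\setminus\{j\}}$. Let

$$\delta:=\xi_j\circ T-\xi_j\in\mathbb{T},\qquad \Phi:=\{\delta=0\},$$

and let $\Phi_x\subset Y$ be the sections of $\Phi$. We show that $\mathbb{T}\times\Phi_x\in\mathcal{C}_j$ for almost every $x$. By Lemma 4.1 and Fubini's theorem this gives $\Phi\in\mathcal{F}_{J_j}$, as required.

*Step 1: choice of four strips.* The distribution of $\delta$ has at most countably many atoms. So there is an irrational $\tau$ with $P(\delta=m\tau)=0$ for all integers $m\ne0$. The sets

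$$V_\eta:=\{\delta\ne0\}\cap\big\{\operatorname{dist}(\delta,m\tau)<\eta\ \text{ for some integer } m \text{ with } |m|\le3\big\}$$

decrease to a null set as $\eta\downarrow0$. For $x_0\in\mathbb{T}$ and $\varepsilon>0$ put

$$A_m:=[x_0+m\tau,\ x_0+m\tau+\varepsilon)\times Y,\quad m=0,1,2,3,\qquad C:=\mathbb{T}\times\Phi_{x_0}.$$

For almost every $x_0$ we have, as $\varepsilon\downarrow0$,

$$P(A_m\cap V_\varepsilon)=o(\varepsilon),\qquad P\big(A_0\cap(\Phi\triangle C)\big)=o(\varepsilon).\tag{4.2}$$

Indeed, let $f_k(x)$ be the measure of the section of $V_{1/k}$ at $x$, so that $f_k\downarrow0$ almost everywhere. By the Lebesgue differentiation theorem, for almost every $x_0$ and all $k$,

$$\limsup_{\varepsilon\downarrow0}\varepsilon^{-1}P(A_m\cap V_\varepsilon)\le f_k(x_0+m\tau).$$

Letting $k\to\infty$ gives the first estimate. The second is the Lebesgue differentiation theorem for the Bochner integrable function $x\mapsto\mathbf{1}_{\Phi_x}\in L_1(Y)$. Fix such an $x_0$, and take $\varepsilon$ so small that the four strips are disjoint.

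*Step 2: an approximate 3-cycle.* Let $s_{mm'}\in\mathfrak{G}_j$ interchange $A_m$ and $A_{m'}$ by translation. Define

$$a:=T^{-1}s_{01}T,\qquad u:=s_{02},\qquad v:=s_{23},\qquad U:=A_0\cup A_2\cup A_3,\qquad D:=A_0\cap\Phi .$$

The involution $a\in G$ interchanges $T^{-1}A_0$ and $T^{-1}A_1$ and fixes all other points. Also $D\subset T^{-1}A_0$.

Let $X:=(U\cap\operatorname{supp}a)\setminus D$. If $\omega\in X$, then $\omega\in A_m$ and $T\omega\in A_{m'}$ for some $m\in\{0,2,3\}$ and $m'\in\{0,1\}$. Hence $\delta(\omega)$ is within $\varepsilon$ of $(m'-m)\tau$. Moreover $\delta(\omega)\ne0$, since otherwise $m=m'=0$ and $\omega\in D$. Thus $X\subset U\cap V_\varepsilon$, and $P(X)=o(\varepsilon)$ by (4.2).

Let $b$ be the involution equal to the identity on $X\cup aX$ and to $a$ elsewhere, and let $D':=D\setminus aX$. Then

$$d(a,b)=o(\varepsilon),\qquad P(D\setminus D')=o(\varepsilon),\qquad U\cap\operatorname{supp}b=D',\qquad bD'\cap U=\emptyset .$$

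To check the last relation, let $\omega\in D'$. The point $b\omega=a\omega$ lies in $\operatorname{supp}a$. It is not in $D$ because it lies in $T^{-1}A_1$, and it is not in $X$ because $\omega\notin aX$. So it is not in $U$.

Consider the word

$$w(b):=(bu)^2\,v\,(bu)^{-2}\,v .$$

For $\omega\in A_0$ label the points $\omega,\ u\omega,\ vu\omega$ by $0,2,3$, so that $u=(0\;2)$ and $v=(2\;3)$. There are three cases.

- If $\omega\in D'$, label $b\omega$ by $*$. On these four points $b=(0\;*)$, and $(bu)^2$ sends $2$ to $0$ and fixes $3$. Hence $w(b)=(0\;3)(2\;3)$, which is a 3-cycle fixing $*$.
- If $\omega\in A_0\setminus D'$, then $b$ fixes the three points, so $(bu)^2$ and $w(b)$ fix them.
- On the rest of $\Omega$, which is invariant under $b$, both $u$ and $v$ are the identity, and so is $w(b)$.

Thus $w(b)$ cyclically permutes the sets $D'$, $uD'$, $vuD'$ by translations of $x$, and moves nothing else. Let $\gamma_\varepsilon\in\mathfrak{G}_j$ be the corresponding cyclic permutation of the whole strips $A_0,A_2,A_3$. By (4.2), $P\big(D'\triangle(A_0\cap C)\big)=o(\varepsilon)$, and so $d(w(b),\gamma_\varepsilon^C)=o(\varepsilon)$. Also $d(w(a),w(b))\le4\,d(a,b)$, and $w(a)\in G$. Consequently

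$$d(\gamma_\varepsilon^C,\,G)=o(\varepsilon).\tag{4.3}$$

*Step 3: removing the error.* Let $\gamma\in\mathfrak{G}_j$ be the translation by $1/3$, and take $\varepsilon=1/(3k)$. Then $\gamma$ is a product of $k$ cyclic permutations of three strips of width $\varepsilon$, each conjugate to $\gamma_\varepsilon$ in $\mathfrak{G}_j$. So $\gamma^C$ is a product of $k$ conjugates of $\gamma_\varepsilon^C$ by elements of $G$. By (4.3) and the invariance of $d$,

$$d(\gamma^C,G)\le k\cdot o(1/k)\to0 .$$

Since $G$ is closed, $\gamma^C\in G$. By (4.1), $C\in\mathcal{C}_j$. ∎

A set in $\mathcal{F}_{J_i}$ is independent of $\xi_j$ when $j\notin J_i$. Therefore Lemma 4.2 has the following consequence.

**(S)** If the support of $T\in G$ is contained in the support of a swap of coordinate $j$, then $M_i(T)$ is null unless $j\preceq i$.

**Lemma 4.3** *The relation $\preceq$ is transitive.*

**Proof.** It suffices to consider distinct indices $i\preceq j\preceq l$. Let $R$ be the swap of coordinate $j$ that interchanges intervals $B_1$ and $B_2$, and let $Q:=R^{\{\xi_i<1/2\}}\in G$. The set $C:=\{\xi_j\in B_1\}$ belongs to $\mathcal{C}_l$, and $Q^{-1}S^CQ=S^{Q^{-1}C}$ for $S\in\mathfrak{G}_l$. Hence $\mathcal{C}_l$ contains

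$$Q^{-1}C=\{\xi_i\ge1/2,\ \xi_j\in B_1\}\cup\{\xi_i<1/2,\ \xi_j\in B_2\}.$$

This set is not in $\mathcal{F}_{N\setminus\{i\}}$, so $i\in J_l$. ∎

Thus $\preceq$ is a preorder. Its *classes* are the equivalence classes of the relation "$i\preceq j$ and $j\preceq i$". For a class $L$, all $J_j$ with $j\in L$ equal one set $J_L$, and we put $L^-:=J_L\setminus L$. Define the levels by $K_0:=\emptyset$ and

$$K_{h+1}:=\bigcup\{L:\ L\text{ is a class and } L^-\subset K_h\}.$$

They increase to $N$, and $K_1$ is the union of the minimal classes. Finally, let $\mathfrak{W}_L$ be the group of transformations that change only $\xi_L$, and do so by an element of $\mathfrak{G}_L$ depending measurably on $\xi_{L^-}$.

**Theorem 4.1** *Let $G$ be a closed subgroup of $\mathfrak{G}$ containing $\mathfrak{H}$, and let $\preceq$ be the above preorder. Then:*

*(a) $M_L(T)\in\mathcal{F}_{J_L}$ for every $T\in G$ and every class $L$;*

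*(b) $\mathfrak{W}_L\subset G$ for every class $L$;*

*(c) every element of $G$ preserves each $\mathcal{F}_{K_h}$;*

*(d) every element of $G$ permutes the sigma algebras $\mathcal{F}_L$ of the minimal classes $L$.*

**Proof.** Part (a) follows from Lemma 4.2.

*Part (b).* Let $C\in\mathcal{F}_{L^-}$. Suppose that $S\in\mathfrak{G}_L$ transposes two dyadic cubes of equal size that differ only in one coordinate $j\in L$. Then $S^C=R^{C\cap C'}$ for some $R\in\mathfrak{G}_j$ and $C'\in\mathcal{F}_{L\setminus\{j\}}$. Since $C\cap C'\in\mathcal{C}_j$, we get $S^C\in G$. Such transpositions generate all permutations of the cubes of that size. By (F2), $S^C\in G$ for all $S\in\mathfrak{G}_L$.

Products of these transformations give all elements of $\mathfrak{W}_L$ for which the map $\xi_{L^-}\mapsto\mathfrak{G}_L$ takes finitely many values. Since $\mathfrak{G}_L$ is separable and metrizable, every measurable map into it is a pointwise limit of such maps. By dominated convergence the corresponding transformations converge weakly. This proves (b).

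For the remaining parts fix $g\in G$ and introduce the coordinates $\xi':=\xi\circ g$. Put $\mathcal{F}'_I:=g^{-1}\mathcal{F}_I$ and $M'_I(T):=\{\xi'_I\circ T\ne\xi'_I\}$. We have $M'_L(T)=g^{-1}M_L(gTg^{-1})$. So (a) and (b) hold in the new coordinates as well:

$$M'_L(T)\in\mathcal{F}'_{J_L}\ \text{ for all } T\in G,\qquad g^{-1}\mathfrak{W}_Lg\subset G.\tag{4.4}$$

*Part (c).* We use induction on $h$, the case $h=0$ being trivial. Assume the claim for $h$, and let $L\subset K_{h+1}\setminus K_h$ be a class. It suffices to show that $\xi'_L$ is $\mathcal{F}_{K_{h+1}}$-measurable. This gives $\mathcal{F}'_{K_{h+1}}\subset\mathcal{F}_{K_{h+1}}$, and the same argument for $g^{-1}$ gives equality.

Suppose not. By (F5) there are $j\notin K_{h+1}$ and a swap $S$ of coordinate $j$ such that $E:=M'_L(S)$ is nonnull. Since $j\notin K_{h+1}$, there is $i\notin K_h$ with $i\preceq j$ and $j\not\preceq i$. For every Borel set $A\subset\mathbb{T}$ we have $S^{\{\xi_i\in A\}}\in G$. So by (4.4),

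$$E\cap\{\xi_i\in A\}=M'_L\big(S^{\{\xi_i\in A\}}\big)\in\mathcal{F}'_{J_L}.\tag{4.5}$$

Let $\mathcal{Y}:=\mathcal{F}'_{L^-}$. By the induction hypothesis $\mathcal{Y}\subset\mathcal{F}_{K_h}$, so $\mathcal{Y}$ is independent of $\xi_i$. Choose $m$ such that $P(E\,|\,\mathcal{Y})>1/m$ with positive probability. Split $E$ into the sets

$$E_r:=E\cap\{(r-1)/m\le\xi_i<r/m\},\qquad r=1,\dots,m.$$

Each satisfies $P(E_r\,|\,\mathcal{Y})\le1/m$. Hence there are $r\ne s$ with $\mathbb{E}\big[P(E_r\,|\,\mathcal{Y})P(E_s\,|\,\mathcal{Y})\big]>0$.

For $z\in\mathbb{T}^L$, let $R_z$ add $z$ to $\xi'_L$ and fix the other new coordinates. By (4.5) the sets $E_r,E_s$ depend only on $(\xi'_{L^-},\xi'_L)$. So Fubini's theorem gives

$$\int_{\mathbb{T}^L}P(E_r\cap R_z^{-1}E_s)\,dz=\mathbb{E}\big[P(E_r\,|\,\mathcal{Y})P(E_s\,|\,\mathcal{Y})\big]>0 .$$

Choose $z$ for which $D:=E_r\cap R_z^{-1}E_s$ is nonnull. The sets $D\subset E_r$ and $R_zD\subset E_s$ are disjoint and belong to $\mathcal{F}'_{J_L}$. Let $T$ equal $R_z$ on $D$, $R_z^{-1}$ on $R_zD$, and the identity elsewhere. Then $T\in g^{-1}\mathfrak{W}_Lg\subset G$. Its support lies in $E\subset\operatorname{supp}S$, and it changes $\xi_i$ on $D$. Since $j\not\preceq i$, this contradicts (S).

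*Part (d).* Let $L$ be a minimal class, so that $J_L=L$ and $\mathfrak{W}_L=\mathfrak{G}_L$. By (c), $\xi'_L$ is a function of $\xi_{K_1}$. Suppose that it is changed by swaps $S_1$ and $S_2$ of coordinates lying in different minimal classes $L_1$ and $L_2$. By (4.4) the nonnull sets $E_r:=M'_L(S_r)$, $r=1,2$, belong to $\mathcal{F}'_L$. We claim that

$$D\in\mathcal{F}'_L,\ \ D\subset E_r\quad\Longrightarrow\quad D\in\mathcal{F}_{L_r}.\tag{4.6}$$

Indeed, by (F4) there is $T\in g^{-1}\mathfrak{G}_Lg\subset G$ with support $D$. It changes $\xi'_L$, and hence $\xi_{K_1}$, at almost every point of $D$. Thus $D=M_{K_1}(T)$. By (S) and minimality of the classes, $T$ changes no coordinate in $K_1\setminus L_r$. Therefore $D=M_{L_r}(T)\in\mathcal{F}_{L_r}$ by (a).

By (4.6) the sets $E_1$ and $E_2$ are independent, so $0<P(E_1\cap E_2)\le1/4$. Again by (4.6), $E_1\cap E_2$ belongs to the trivial sigma algebra $\mathcal{F}_{L_1}\cap\mathcal{F}_{L_2}$. This is a contradiction.

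It follows from (F5) that $g^{-1}\mathcal{F}_L\subset\mathcal{F}_{L_1}$ for a single minimal class $L_1$. The same argument for $g^{-1}$ gives a minimal class $L_0$ with $\mathcal{F}_L\subset g\mathcal{F}_{L_1}\subset\mathcal{F}_{L_0}$. Hence $L_0=L$ and $g^{-1}\mathcal{F}_L=\mathcal{F}_{L_1}$. This proves (d). ∎

## 5 Applications and Examples

Condition (ii) of Theorem 3.1 is easy to check for a given transformation.

**Example 1** Let $n\ge2$ and $\varepsilon\in(0,1/2)$. Let $T$ interchange the cubes $[0,\varepsilon)^n$ and $[\varepsilon,2\varepsilon)^n$ by translation and fix all other points. Suppose that $T$ respects a block system $\{I_1,\dots,I_m\}$. Since $T$ is the identity on a nonnull set, $\xi_{I_1}\circ T$ cannot be a function of a block independent of $\xi_{I_1}$. Hence $T$ preserves $\mathcal{F}_{I_1}$, and $M_{I_1}(T)\in\mathcal{F}_{I_1}$. But $M_{I_1}(T)$ is the union of the two cubes, which is not in $\mathcal{F}_I$ for any $I\ne N$. So $T$ respects no block system, and we obtain the following.

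- A coherent risk measure on $L_p(\mathbb{T}^n)$, $p<\infty$, is law invariant iff its dual set is invariant under the stagewise transformations and under this one interchange of two arbitrarily small cubes.

When the preorder is total, Theorem 4.1 identifies the group completely.

**Proposition 5.1** *If the preorder of $G$ is total, then $G$ consists of all $T\in\mathfrak{G}$ that preserve every $\mathcal{F}_{K_h}$.*

**Proof.** One inclusion is Theorem 4.1(c). For the other, note that each nonempty $L:=K_h\setminus K_{h-1}$ is a single class with $L^-=K_{h-1}$. Let $T$ preserve all the levels and fix $\xi_{K_{h-1}}$. It induces an invertible measure-preserving transformation of $\mathbb{T}^{K_{h-1}}\times\mathbb{T}^L$ that fixes the first component. By Fubini's theorem it acts on almost every fiber by an element of $\mathfrak{G}_L$. So $\xi_{K_h}\circ T=\xi_{K_h}\circ W$ for some $W\in\mathfrak{W}_L\subset G$. Then $TW^{-1}$ preserves all the levels and fixes $\xi_{K_h}$. Applying this for $h=1,2,\dots$ writes any transformation preserving the levels as a product of elements of $G$. ∎

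### 5.1 Two Random Stages

Consider the minimax objective

$$\rho(Z)=\sup_{\zeta_1\in\mathfrak{A}_1,\ \zeta_2\in\mathfrak{A}_2}\mathbb{E}\big[Z\,\zeta_1(\xi_1)\,\zeta_2(\xi_2)\big],$$

where $\mathfrak{A}_1,\mathfrak{A}_2$ are dual sets of law invariant coherent risk measures on $L_p(\mathbb{T})$. This is the stagewise independent model of [14, section 4]. It satisfies $\mathfrak{H}\subset\mathfrak{G}(\rho)$, and so it is covered by the next result. Let $\sigma(\xi_1,\xi_2):=(\xi_2,\xi_1)$.

**Proposition 5.2** *Let $n=2$, and let $\rho$ be regular with $\mathfrak{H}\subset\mathfrak{G}(\rho)$. Then $\mathfrak{G}(\rho)$ is one of five groups: $\mathfrak{H}$; $\mathfrak{H}\cup\sigma\mathfrak{H}$; the group preserving $\mathcal{F}_1$; the group preserving $\mathcal{F}_2$; or $\mathfrak{G}$. Each of them occurs for a coherent risk measure.*

**Proof.** If the preorder of $\mathfrak{G}(\rho)$ is total, Proposition 5.1 gives one of the last three groups. Otherwise both indices are minimal classes, and every symmetry permutes $\mathcal{F}_1$ and $\mathcal{F}_2$. A transformation preserving both lies in $\mathfrak{H}$, so we obtain one of the first two groups.

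Put $r_i(Z):=\mathsf{AV@R}_{1/2}(\mathbb{E}[Z\,|\,\mathcal{F}_i])$. The five groups are attained, in the stated order, by

$$\tfrac13(r_1+2r_2),\qquad \tfrac12(r_1+r_2),\qquad r_1,\qquad r_2,\qquad \mathsf{AV@R}_{1/2}.$$

Each of these is invariant under the corresponding group. The larger groups in the list are excluded by evaluating at the uniform variables $\xi_1$, $\xi_2$ and $\xi_1+\xi_2\pmod 1$. At these variables $(r_1,r_2)$ equals $(\frac34,\frac12)$, $(\frac12,\frac34)$ and $(\frac12,\frac12)$, respectively. ∎

### 5.2 Nested Risk Measures

For $\Theta\subset[n-1]$, let $\mathfrak{F}_\Theta$ be the group of transformations that preserve $\mathcal{F}_{[t]}$ for all $t\in\Theta$. Thus $\mathfrak{F}_\emptyset=\mathfrak{G}$, and $\mathfrak{F}:=\mathfrak{F}_{[n-1]}$ is the group of filtration preserving transformations. Adapted law invariant functionals on $L_\infty$ are invariant under $\mathfrak{F}$ [13, Lemma 2.3]. They include the nested compositions of law invariant convex risk measures [3]. Moreover, every adapted law invariant convex risk measure on $L_\infty(\mathbb{T}^n)$ has the Fatou property [13, Theorem B], and hence is regular.

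Let $\sigma_t$ denote the transposition of the coordinates $t$ and $t+1$.

**Proposition 5.3** *Let $\rho$ be regular with $\mathfrak{F}\subset\mathfrak{G}(\rho)$. Then*

$$\mathfrak{G}(\rho)=\mathfrak{F}_\Theta,\qquad\text{where }\ \Theta:=\{t\in[n-1]:\ \sigma_t\notin\mathfrak{G}(\rho)\}.$$

*All $2^{n-1}$ sets $\Theta$ occur for coherent risk measures.*

**Proof.** For $i<j$, $S\in\mathfrak{G}_j$ and $C\in\mathcal{F}_i$ we have $S^C\in\mathfrak{F}$. Hence $i\preceq j$ whenever $i<j$. The preorder is therefore total, and its levels have the form $[t]$. By Proposition 5.1, $\mathfrak{G}(\rho)=\mathfrak{F}_\Theta$ for some $\Theta$. The formula for $\Theta$ holds because $\sigma_t$ preserves $\mathcal{F}_{[s]}$ iff $s\ne t$.

Given $\Theta$, let $\rho(Z)$ be the average of $\mathsf{AV@R}_{1/2}(\mathbb{E}[Z\,|\,\mathcal{F}_{[t]}])$ over $t\in\Theta\cup\{n\}$. This coherent risk measure is invariant under $\mathfrak{F}_\Theta$. For $t\in\Theta$ we have $\rho(\xi_t)>\rho(\xi_{t+1})$, so $\sigma_t\notin\mathfrak{G}(\rho)$. Hence $\mathfrak{G}(\rho)=\mathfrak{F}_\Theta$. ∎

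In particular, such a functional is law invariant as soon as it has one symmetry that preserves none of $\mathcal{F}_{[1]},\dots,\mathcal{F}_{[n-1]}$. For instance:

- An adapted law invariant convex risk measure on $L_\infty(\mathbb{T}^n)$ is law invariant iff it is invariant under the time reversal $(\xi_1,\dots,\xi_n)\mapsto(\xi_n,\dots,\xi_1)$.

**Example 2** Invariance under $\mathfrak{F}$ can also be reduced to one transformation beyond $\mathfrak{H}$. Define $T\in\mathfrak{F}$ by $\xi_1\circ T:=\xi_1$ and

$$\xi_j\circ T:=\xi_j+\tfrac12\mathbf{1}_{\{\xi_{j-1}<1/2\}}\pmod 1,\qquad j=2,\dots,n.$$

Let $\rho$ be regular and invariant under $\mathfrak{H}$ and $T$. Since $M_j(T)=\{\xi_{j-1}<1/2\}$, Lemma 4.2 gives $j-1\preceq j$ for $j=2,\dots,n$. By Lemma 4.3 and Proposition 5.1, $\rho$ is invariant under every filtration preserving transformation.
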